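# The Price of the Lipschitz Margin in Robust Discrete-Time Control Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time control barrier certificate can be made robust by subtracting the Lipschitz constant of the barrier function times the disturbance bound. This work determines what that margin demands of a system when the certificate is imposed on the whole state space. Up to an arbitrarily small change of the bound, a certificate exists exactly when the system tolerates disturbance bursts, in the sense that it is safe whenever a queue fed by the disturbance is empty. For linear systems with $n$ states and a compact constraint set, the certifiable disturbance bound is then compared with the bound under which safety is possible. With unconstrained inputs, the worst-case ratio is exactly $n$. With bounded inputs and spectral radius at most one, it lies between $n^2/4$ and $2\pi^2n^2$. For a planar polynomial system it is infinite. The obstructions persist on large compact domains and for the robust adaptive version of the certificate.

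## 1 Introduction

Control Barrier Functions (CBFs) turn a safety requirement on the state into a condition on the input, in continuous time [2] and in discrete time [1]. When this condition is also imposed outside the safe set, it drives unsafe states back, a property called inherent robustness [12], [23]. Adaptive versions handle unknown parameters [14], [21].

Liu, Alan, Shi, and De Schutter [12] developed a robust adaptive framework for Discrete-Time CBFs (DT-CBFs). Their certificate evaluates the barrier function once, at the nominal successor state, and subtracts the margin $L\bar w$. Here $L$ is the Lipschitz constant of the barrier function and $\bar w$ is the disturbance bound. The inequality is required throughout the operating domain, and a barrier function satisfying it is assumed to be given. This raises a question: *if a system can be kept safe, and can be recovered from unsafe states, does such a barrier function exist?*

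Existing converse theorems do not answer this question. They provide barrier functions for robustly safe systems [13], [15] and CBFs for safe control systems [17]. In discrete time, [13] loses an arbitrarily small part of the disturbance bound, but its inequality is checked separately for every disturbance value. Robust DT-CBFs have also been synthesized with the condition imposed on the safe set [19], and for the maximal robust safe set [18]. To our knowledge, neither a converse theorem nor a bound on the conservatism is known for a constant Lipschitz margin imposed outside the safe set.

The answer is negative even for the double integrator with $|u|\le1$. This system can be kept in a bounded set, and recovered from anywhere, for every $\bar w<1$. Yet no global certificate with a bounded safe set exists for $\bar w>\sqrt2-1$. The present paper explains and quantifies this loss. For a compact constraint set, the contributions are the following:

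- An exact converse theorem is established for arbitrary dynamics. The supremum of the bounds that can be certified on the whole state space equals the supremum of the rates at which the system can absorb disturbance bursts.
- For linear systems, the loss is bounded in terms of the state dimension alone. The optimal factor is $n$ for unconstrained inputs. It is of order $n^2$ for bounded inputs and spectral radius at most one. No such factor exists for nonlinear systems.
- In both linear settings, recovery by itself is shown to cost nothing. The impossibility results extend to the robust adaptive certificate of [12], for every estimator.

These results concern existence. The barrier functions constructed here need not be smooth or concave, and no efficient synthesis is claimed. Section 2 gives the setting, and Section 3 presents the converse theorem. Section 4 treats linear systems, and Section 5 discusses recovery and adaptation. Section 6 contains the extremal examples, and Section 7 concludes.

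## 2 Preliminaries

This section fixes the system class and recalls the certificate under study.

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $[r]_+:=\max\{r,0\}$. We write $x[i]$ for the $i$-th entry of $x$, $\mathbf e_i$ for the $i$-th unit vector, and $\rho(A)$ for the spectral radius of $A$. The class $\mathcal A$ consists of the continuous, strictly increasing functions $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$ and $\alpha(r)<r$ for $r>0$. Every $\alpha\in\mathcal A$ satisfies $r-\alpha(r)\ge\min\{r,0\}$. For $\epsilon>0$, the function

$$\alpha_\epsilon(r):=[r]_+-\frac{\epsilon|r|}{|r|+\epsilon}$$

belongs to $\mathcal A$ and satisfies $r-\alpha_\epsilon(r)\le\min\{r,0\}+\epsilon$.

### 2.2 System description

As in [12], the system is

$$x_{t+1}=f(x_t,u_t;\theta)+w_t,\qquad f(x,u;\theta)=f_{\rm d}(x)-\phi(x)^\top\theta+g(x)u, \tag{1}$$

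with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathcal U\subseteq\mathbb R^m$, and continuous regressor $\phi$. Except in Section 5.2, the parameter $\theta$ is known and is dropped from the notation. The safety specification is a non-empty compact set $\mathcal C\subset\mathbb R^n$.

A *causal controller* is any rule that selects $u_t\in\mathcal U$ from $x_0,\dots,x_t$. It therefore knows $w_0,\dots,w_{t-1}$. A *level* is a positive disturbance bound.

### 2.3 Robust safe control

**Definition 1 (Robust safe set).** A non-empty set $\mathcal R\subseteq\mathcal C$ is a robust safe set at level $\bar w$ if there is a map $\kappa:\mathcal R\to\mathcal U$ with $f(x,\kappa(x))+\bar w\mathbb B\subseteq\mathcal R$ for all $x\in\mathcal R$.

**Definition 2 (Robust DT-CBF).** Let $B:\mathcal X\to\mathbb R$ be Lipschitz with constant $L>0$, and let $\mathcal S_B:=\{x\in\mathcal X\mid B(x)\ge0\}$ be a non-empty subset of $\mathcal C$. Then $B$ is a robust DT-CBF on $\mathcal X$ at level $\bar w$ if, for some $\alpha\in\mathcal A$, every $x\in\mathcal X$ admits $u\in\mathcal U$ with $f(x,u)\in\mathcal X$ and

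$$B(f(x,u))-B(x)-L\bar w\ \ge\ -\alpha(B(x)). \tag{2}$$

Such an input is called *certified*. The function $B$ is *global* if $\mathcal X=\mathbb R^n$, and *proper* if its superlevel sets are compact.

Inequality (2) is the certificate of [12, Definition 3]. It depends on the disturbance set only through $\bar w$, so Definition 1 uses the ball $\bar w\mathbb B$ for comparison.

The domain in [12] is compact. If $B$ is global and proper, then the sets $\{B\ge-r\}$, $r\ge0$, are compact and exhaust $\mathbb R^n$. They are robustly invariant under certified inputs, and $B$ is a robust DT-CBF on each of them.

## 3 What the margin certifies

This section states the problem and identifies the system property that is equivalent to (2).

### 3.1 Problem formulation

With the convention $\sup\emptyset=0$, define the *safe level* and the *certifiable level* by

$$\begin{aligned}
w_{\rm s}&:=\sup\{\bar w\mid\text{a robust safe set exists at level }\bar w\},\\
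w_{\rm c}&:=\sup\{\bar w\mid\text{a global robust DT-CBF exists at level }\bar w\}.
\end{aligned}$$

Since $\mathcal S_B$ is a robust safe set for every global robust DT-CBF, $w_{\rm c}\le w_{\rm s}$. The objective is to characterize $w_{\rm c}$ and to determine how large $w_{\rm s}/w_{\rm c}$ can be. The barrier function, its safe set, and $\alpha$ are all free, so no choice of these can avoid the loss.

**Remark 1.** The margin costs nothing if no recovery is requested. If $\mathcal R$ is a robust safe set at level $\bar w+\epsilon$, then $B(x)=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal R)$ satisfies (2) on $\mathcal X=\mathcal R$ with $L=1$ and $\alpha=\alpha_\epsilon$.

### 3.2 Burst safety

For an arbitrary, possibly unbounded, disturbance sequence, define the *backlog* at level $\bar w$ by

$$b_{t+1}=\big[b_t+\|w_t\|/\bar w-1\big]_+ , \tag{3}$$

with $b_0=0$ unless stated otherwise. This is Lindley's queue recursion [11], which also underlies traffic models with bounded bursts [4]. For example, a single disturbance of size $T\bar w$ is cleared after $T$ steps. Unrolling (3) from $b_0=0$ gives

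$$b_t=\max_{0\le j\le t}\Big(\sum_{k=1}^{j}\frac{\|w_{t-k}\|}{\bar w}-j\Big),\qquad b_{t-j}\le b_t+j\quad(0\le j\le t). \tag{4}$$

**Definition 3 (Burst safety).** The system is burst safe at level $\bar w$ if there are an initial state and a causal controller such that, for every disturbance sequence in $\mathbb R^n$ and every $t$,

$$b_t=0\ \Longrightarrow\ x_t\in\mathcal C .$$

The controller is *proper* if, for each $r$, the states that it can reach with $b_t\le r$ form a bounded set.

Disturbances with $\|w_t\|\le\bar w$ never create a backlog, so burst safety includes ordinary robust safety. In addition, it sets a deadline for recovery from larger disturbances.

**Theorem 1 (Exact converse).**

(i) *Let $B$ be a robust DT-CBF on $\mathcal X$ at level $\bar w$, and set $b_0=[-B(x_0)]_+/(L\bar w)$. Every trajectory in $\mathcal X$ generated by certified inputs and arbitrary disturbances satisfies*

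$$B(x_t)\ge-L\bar w\,b_t\qquad\text{for all }t. \tag{5}$$

*In particular, if $B$ is global, the system is burst safe at level $\bar w$.*

(ii) *If the system is burst safe at level $\hat w$, then a global robust DT-CBF exists at every level $\bar w<\hat w$. It can be chosen proper if the controller is proper.*

*Hence $w_{\rm c}$ is the supremum of the levels at which the system is burst safe.*

The proof is given in Appendix A. The construction in (ii) is a queueing variant of the required supply of Willems [22]. It is also related to the construction of Lipschitz Lyapunov functions from chains with small total jump length [6].

All impossibility results below use the following consequence of (i).

**Corollary 1 (Burst test).** *Let $T\ge1$ be an integer, and suppose that a robust DT-CBF at level $\bar w$ exists on some $\mathcal X\supseteq\mathcal C+T\bar w\mathbb B$. Then there is $y\in\mathcal C$ such that every $\xi_0\in y+T\bar w\mathbb B$ is the start of an undisturbed trajectory, with inputs in $\mathcal U$, that satisfies $\xi_{T-1}\in\mathcal C$.*

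*Proof.* Take $x_0\in\mathcal S_B$ and a certified input $u_0$. Then $y=f(x_0,u_0)\in\mathcal S_B$. Apply (5) with $w_0=\xi_0-y$ and $w_t=0$ afterwards, for which $b_T=0$. ∎

**Remark 2.** Corollary 1 remains true if $L\bar w$ in (2) is replaced by any constant $\mu$ such that $|B(x)-B(x')|\le\mu$ whenever $\|x-x'\|\le\bar w$. Indeed, $B(y)\ge\mu$, and cutting the segment $[y,\xi_0]$ into $T$ pieces gives $B(\xi_0)\ge-(T-1)\mu$. Certified inputs then give $B(\xi_k)\ge-(T-1-k)\mu$ for $k\le T-1$. A finer modulus of continuity therefore does not remove the obstructions of Section 6.

## 4 Linear systems

This section bounds the loss for

$$f(x,u)=Ax+Gu+d. \tag{6}$$

The two theorems below require neither controllability nor convexity of $\mathcal C$.

### 4.1 Unconstrained inputs

The mechanism is easiest to see without inputs.

**Proposition 1.** *Let $f(x,u)=Ax$ with $\rho(A)<1$, and let $\mathcal C$ be convex. The system is burst safe at level $\bar w$ if and only if*

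$$\bar w\sum_{k\ge0}\ \max_{j\ge k}\|(A^\top)^jc\|\ \le\ \max_{x\in\mathcal C}c^\top x\qquad\text{for all }c\in\mathbb R^n. \tag{7}$$

The classical condition for robust safety [7] has $\sum_k\|(A^\top)^kc\|$ in place of the sum in (7). The Lipschitz margin thus replaces the impulse response by its least non-increasing majorant. This enlarges the sum by a factor of at most $n$, and the same factor holds when arbitrary nonlinear feedback is allowed.

**Theorem 2 (Unconstrained inputs).** *Consider (6) with $\mathcal U=\mathbb R^m$. A proper global robust DT-CBF exists at every level $\bar w<w_{\rm s}/n$. Thus*

$$w_{\rm s}/n\le w_{\rm c}\le w_{\rm s}.$$

*For every $n$, the factor $n$ is the smallest possible, even among controllable single-input systems.*

Proposition 1 and the existence claim of Theorem 2 are proved in Appendix B. Sharpness is shown in Section 6.1.

### 4.2 Bounded inputs

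With a bounded input set and $\rho(A)>1$, some states cannot be steered to $\mathcal C$ at all. The spectral condition in the next theorem is therefore necessary for $w_{\rm c}>0$.

**Theorem 3 (Bounded inputs).** *Consider (6) with $\mathcal U$ bounded and $\rho(A)\le1$. A proper global robust DT-CBF exists at every level $\bar w<w_{\rm s}/(2\pi^2n^2)$. Thus*

$$\frac{w_{\rm s}}{2\pi^2n^2}\le w_{\rm c}\le w_{\rm s}.$$

*The factor $2\pi^2n^2$ cannot be replaced by any number smaller than $\lceil n/2\rceil^2$.*

The existence claim is proved in Appendix C, and the last claim in Section 6.2. The proof runs a given safe feedback on a virtual copy of the plant. Bursts are withheld from this copy and released to it in small portions, scheduled so that the copy agrees with the plant whenever the backlog is empty. No additional control effort is used, so $\mathcal U$ may even be finite.

## 5 Inherent robustness and adaptation

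### 5.1 Recovery without a deadline

By Remark 1, the margin alone causes no loss. The next result shows that recovery alone causes none either, so the loss comes from combining the two. It is a robust form of the classical null controllability of linear systems with small inputs [20].

**Proposition 2.** *Under the assumptions of Theorem 2 or Theorem 3, let $\bar w<w_{\rm s}$. For every $x_0\in\mathbb R^n$ there are a causal controller and a time $T$ such that $x_t\in\mathcal C$ for all $t\ge T$ and all disturbance sequences bounded by $\bar w$.*

The proof is given at the end of Appendix C.

### 5.2 The robust adaptive certificate

Let $\theta$ now be unknown in a polytope $\Theta$ with diameter $\bar\varepsilon$ in the 1-norm or the 2-norm. Let $\bar\delta$ bound the increments of the estimator. In [12, Definition 4], a function $B(x,\theta)$ with Lipschitz constants $L$ in $x$ and $L_\theta$ in $\theta$ is a *robust adaptive DT-CBF* if, for some $\gamma>0$ and $\alpha\in\mathcal A$, every $x\in\mathcal X$ admits $u\in\mathcal U$ with

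$$\min_{\theta\in\Theta}\big\{B(f(x,u;\theta),\theta)-B(x,\theta)\big\}-L\bar w-E(x)\ \ge\ -\alpha\Big(\min_{\theta\in\Theta}B(x,\theta)-\frac{\bar\varepsilon^2}{2\gamma}\Big), \tag{8}$$

where $E(x)=(L\|\phi(x)\|+\bar\delta/\gamma)\bar\varepsilon+\bar\delta^2/(2\gamma)+L_\theta\bar\delta$.

**Corollary 2.** *Let $\theta_0\in\Theta$.*

(i) *If $B$ satisfies (8) and the safe set of $B(\cdot,\theta_0)$ is a non-empty subset of $\mathcal C$, then $B(\cdot,\theta_0)$ is a robust DT-CBF on $\mathcal X$ at level $\bar w$ for the model $\theta_0$.*

(ii) *Let $B$ be a proper global robust DT-CBF at level $\hat w$ for the model $\theta_0$. Let $\mathcal X=\{B\ge-r\}$ with $r\ge0$, and let $\bar\phi=\max_{x\in\mathcal X}\|\phi(x)\|$. If $\bar w+2\bar\phi\bar\varepsilon<\hat w$, then $B$ is a parameter-free robust adaptive DT-CBF on $\mathcal X$ for all sufficiently large $\gamma$.*

*Proof.* Part (i) holds because $E\ge0$ and $\alpha$ is increasing. For (ii), take $L_\theta=0$ and an input certified for $\theta_0$. For every $\theta\in\Theta$,

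$$B(f(x,u;\theta))\ge B(x)-\alpha(B(x))+L(\hat w-\bar\phi\bar\varepsilon).$$

In particular, $f(x,u;\theta)+\bar w\mathbb B\subseteq\mathcal X$. The left side of (8) is at least $-\alpha(B(x))+L(\hat w-\bar w-2\bar\phi\bar\varepsilon)-O(1/\gamma)$. The right side tends to $-\alpha(B(x))$ uniformly on the compact set $\mathcal X$ as $\gamma\to\infty$. ∎

By (i), no estimator can overcome the obstructions of Section 6. By (ii), Theorems 2 and 3 supply the barrier function assumed in [12] whenever the parametric uncertainty around such a linear model is small enough.

## 6 Examples

Three examples establish the lower bounds on the loss. Each uses only Corollary 1, so each applies to all sufficiently large compact domains.

### 6.1 A delay line

Let $n\ge2$, $M\ge1$, $\mathcal U=\mathbb R$, and $\mathcal C=[-M-n,M+n]^n$. Consider the controllable system

$$f(x,u)=\big(u,\ Mx[1],\ x[2],\ \dots,\ x[n-1]\big).$$

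With $u=0$, the box given by $|x[1]|\le1$ and $|x[i]|\le M+i-1$ for $i\ge2$ is a robust safe set at level $1$. Hence $w_{\rm s}\ge1$.

Apply Corollary 1 with $T=n$ and $\xi_0=y\pm n\bar w\mathbf e_1$. Whatever the inputs, $\xi_{n-1}[n]=M(y[1]\pm n\bar w)$. Both values must have modulus at most $M+n$, so $w_{\rm c}\le1/n+1/M$. Letting $M\to\infty$ proves that Theorem 2 is sharp. For $n=1$, sharpness follows from $w_{\rm c}\le w_{\rm s}$.

### 6.2 A chain of integrators

Let $J\mathbf e_i=\mathbf e_{i+1}$ for $i<n$ and $J\mathbf e_n=0$. Consider

$$f(x,u)=(I+J)x+\mathbf e_1u,\qquad\mathcal U=[-1,1]. \tag{9}$$

Define $\sigma_n:=\inf\int_0^1|p(s)|\,ds$, where the infimum is over real polynomials of degree less than $n$ with $p(1)=1$.

**Proposition 3.** *The system (9) has the following properties.*

(i) *For each $\bar w<1$, a robust safe set at level $\bar w$ exists for some compact $\mathcal C$.*

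(ii) *For each compact $\mathcal C$ and each $\bar w>\sigma_n$, there is $r$ such that no robust DT-CBF at level $\bar w$ exists on any $\mathcal X\supseteq r\mathbb B$.*

(iii) *$\sigma_n\le\lceil n/2\rceil^{-2}$ and $\sigma_2\le\sqrt2-1$.*

The proof is given in Appendix D. Thus $w_{\rm s}$ can be made at least $1-\epsilon$ for any $\epsilon>0$, while $w_{\rm c}\le\lceil n/2\rceil^{-2}$. This proves the last claim of Theorem 3. In this example, enlarging the constraint set does not help.

### 6.3 A quadratic drift

Let $\mathcal U=[-1,1]$, $\mathcal C=[-1,1]^2$, and

$$f(x,u)=\big(0,\ x[2]+x[1]^2+u\big),$$

which has the form (1). Take $\bar w=1/2$, and let $u$ be $-x[2]$ clipped to $[-1,1]$. For $t\ge1$ we have $|x_t[1]|\le1/2$ and

$$|x_{t+1}[2]|\le\big[|x_t[2]|-1\big]_++3/4.$$

So $[-\frac12,\frac12]\times[-1,1]$ is a robust safe set, and it is reached in finite time from every state.

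Now let $\bar w>0$ be arbitrary. In Corollary 1, take $T\ge2$ and $\xi_0=y\pm T\bar w\mathbf e_1$, with the sign chosen so that $|\xi_0[1]|\ge T\bar w$. Then

$$1\ge\xi_{T-1}[2]\ge-1+T^2\bar w^2-(T-1),$$

which fails for large $T$. Hence $w_{\rm s}\ge1/2$ and $w_{\rm c}=0$.

## 7 Conclusions and future work

A Lipschitz margin imposed on the whole state space certifies tolerance to bursts, which is a stronger property than safety together with recovery. For linear systems, its worst-case price is exactly $n$ with unconstrained inputs, and of order $n^2$ with bounded inputs and spectral radius at most one. The leading constant in the second case is located only between $1/4$ and $2\pi^2$. Two further questions remain open. One is the price on a prescribed compact domain for exponentially unstable plants with bounded inputs. The other is the additional price of requiring a concave barrier function.

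## Appendix A. Proof of Theorem 1

(i) Inequality (5) holds at $t=0$. If it holds at time $t$, then Lipschitz continuity and (2) give

$$\begin{aligned}
B(x_{t+1})&\ge\min\{B(x_t),0\}+L\bar w-L\|w_t\|\\
&\ge-L\bar w\big(b_t+\|w_t\|/\bar w-1\big)\ \ge\ -L\bar w\,b_{t+1}.
\end{aligned}$$

For a global $B$, burst safety follows by starting in $\mathcal S_B$ and always applying a certified input.

(ii) Fix the initial state and controller of Definition 3 at level $\hat w$. Let $\mathcal H$ be the set of all pairs $(f(x_t,u_t),b_t)$ that occur along closed-loop trajectories. With $\epsilon=(\hat w-\bar w)/2$, define

$$B(x):=-\epsilon-\inf_{(y,b)\in\mathcal H}\big\{\|x-y\|+\hat w(b-1)\big\}.$$

The infimum is at least $-\hat w$, so $B$ is finite and 1-Lipschitz. Moreover, $B(f(x_0,u_0))=\hat w-\epsilon>0$, so $\mathcal S_B$ is non-empty.

Fix $x\in\mathbb R^n$. Choose a trajectory and a time $t$ whose pair $(y,b)$ attains the infimum within $\epsilon$, and continue this trajectory with $w_t=x-y$. By (3),

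$$x_{t+1}=x,\qquad\hat w\,b_{t+1}\le[-B(x)]_+ . \tag{A.1}$$

If $B(x)\ge0$, then $b_{t+1}=0$ and therefore $x\in\mathcal C$. If the controller is proper, (A.1) also shows that the closed superlevel sets of $B$ are bounded.

Let $u=u_{t+1}$ be the next input of the controller. Since $(f(x,u),b_{t+1})\in\mathcal H$,

$$B(f(x,u))-\bar w\ \ge\ \hat w-\bar w-\epsilon-\hat w\,b_{t+1}\ \ge\ \epsilon+\min\{B(x),0\}\ \ge\ B(x)-\alpha_\epsilon(B(x)).$$

This is (2) with $L=1$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is bounded in modulus by the norm of that vector. Combining a dimension count with shift invariance, as in part (a) below, is a device known from inequalities for exponential sums [3].

**Lemma 1.** *Let $\bar A\in\mathbb R^{r\times r}$ satisfy $\rho(\bar A)<1$, and let $P\in\mathbb R^{r\times n}$ have rank $r$. For $c\in\mathbb R^r$, put*

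$$s_k(c)=\|P^\top(\bar A^\top)^kc\|,\qquad s_k^*(c)=\max_{j\ge k}s_j(c).$$

(a) *It holds that $\sum_{k\ge0}s_k^*(c)\le r\sum_{k\ge0}s_k(c)$.*

(b) *Every disturbance sequence, with backlog taken at level $\hat w$, satisfies*

$$c^\top\sum_{k<t}\bar A^kPw_{t-1-k}\le\hat w\Big(b_t\,s_0^*(c)+\sum_{k\ge0}s_k^*(c)\Big).$$

*Proof.* (a) The function $\nu(c)=\sum_ks_k(c)$ is a norm on $\mathbb R^r$, and $\nu(\bar A^\top c)\le\nu(c)$. Let $c_1,\dots,c_r$ be an Auerbach basis for $\nu$. For every $\ell\ge0$, the coordinates of $(\bar A^\top)^\ell c$ are at most $\nu(c)$ in modulus. Since $s_k$ is a seminorm,

$$s_{k+\ell}(c)=s_k\big((\bar A^\top)^\ell c\big)\le\nu(c)\sum_{i=1}^rs_k(c_i).$$

Maximize over $\ell$, sum over $k$, and use $\nu(c_i)=1$.

(b) Put $\omega_k=\|w_{t-1-k}\|/\hat w$ for $k<t$ and $\omega_k=0$ otherwise. By (4), $\sum_{k<j}\omega_k\le b_t+j$ for all $j$. The left side of the claim is at most $\hat w\sum_ks_k^*\omega_k$. Since $s_k^*$ decreases to zero,

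$$\sum_ks_k^*\omega_k=\sum_{j\ge1}(s_{j-1}^*-s_j^*)\sum_{k<j}\omega_k\le b_t\,s_0^*+\sum_ks_k^*.\qquad∎$$

**Proof of Proposition 1.** Use Lemma 1 with $P=I$ and $\bar A=A$. Sufficiency follows from part (b) with $x_0=0$.

For necessity, fix $c$ and $N$. For each $k<N$, choose $j(k)\ge k$ with $s_{j(k)}(c)=s_k^*(c)$. Let $\omega_j$ be the number of $k<N$ with $j(k)=j$. For $t>\max_kj(k)$, choose $w_{t-1-j}$ of norm $\bar w\omega_j$ and aligned with $(A^\top)^jc$. Since $\sum_{j<i}\omega_j\le i$ for all $i$, (4) gives $b_t=0$. Thus $x_t\in\mathcal C$, and

$$c^\top x_t=c^\top A^tx_0+\bar w\sum_{k<N}s_k^*(c).$$

Let $t\to\infty$ and then $N\to\infty$. ∎

**Proof of Theorem 2 (existence).** Choose $\hat w$ with $\bar w<\hat w<w_{\rm s}/n$, and a robust safe set $\mathcal R$ at level $n\hat w$. Its closure is also a robust safe set, because nominal successors lie in the compact set $\mathcal C$ and $\operatorname{Im}G$ is closed. So assume that $\mathcal R$ is compact, with feedback $\kappa$. By Theorem 1, it suffices to construct a proper burst-safe controller at level $\hat w$.

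*Step 1: the uncontrollable part.* Let $\mathcal V$ be the controllable subspace of $(A,G)$, and let $n_{\rm c}$ be its dimension. Let $P$ have full row rank $n-n_{\rm c}$ and kernel $\mathcal V$. Then $PG=0$ and $PA=\bar AP$ for some matrix $\bar A$. We claim that there is $x_0\in\mathcal R$ such that, for all inputs and disturbances,

$$b_t\le n_{\rm c}\ \Longrightarrow\ x_t\in\mathcal R+\mathcal V. \tag{B.1}$$

This is trivial if $n_{\rm c}=n$. Otherwise, for every $z\in P\mathcal R$ and every $t$, invariance of $\mathcal R$ gives

$$\bar A^tz+\sum_{k<t}\bar A^kPd+n\hat w\sum_{k<t}\bar A^kP\mathbb B\ \subseteq\ P\mathcal R.$$

As $P\mathcal R$ is bounded, $\sum_ks_k(c)<\infty$ for all $c$, and hence $\rho(\bar A)<1$. Put $z_\infty=(I-\bar A)^{-1}Pd$. Letting $t\to\infty$ shows that $P\mathcal R-z_\infty$ contains the compact convex set with support function $n\hat w\sum_ks_k(c)$.

That set contains the origin, so we may choose $x_0\in\mathcal R$ with $Px_0=z_\infty$. Then $Px_t-z_\infty=\sum_{k<t}\bar A^kPw_{t-1-k}$. If $b_t\le n_{\rm c}$, Lemma 1 gives, for all $c$,

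$$c^\top(Px_t-z_\infty)\le\hat w\big(n_{\rm c}+(n-n_{\rm c})\big)\sum_ks_k(c).$$

Hence $Px_t\in P\mathcal R$, which proves (B.1).

*Step 2: the controller.* By pole placement, choose $K$ such that $A_K=A+GK$ satisfies $A_K^{n_{\rm c}}\mathcal V=\{0\}$. The subspace $\mathcal V$ is $A_K$-invariant and $PA_K=\bar AP$, so $\rho(A_K)<1$.

When $b_t>n_{\rm c}$, the controller applies $u_t=Kx_t$. When $b_t\le n_{\rm c}$, it holds a virtual state $\tilde x_t\in\mathcal R$ with $e_t:=x_t-\tilde x_t\in\mathcal V$, and applies $u_t=\kappa(\tilde x_t)+Ke_t$. Initially $\tilde x_0=x_0$. If $b_{t+1}\le n_{\rm c}$, the next virtual state is chosen as follows:

- If $b_t\le n_{\rm c}$ and $\|w_t\|\le n\hat w$, set $\tilde x_{t+1}=f(\tilde x_t,\kappa(\tilde x_t))+w_t\in\mathcal R$. Then $e_{t+1}=A_Ke_t$.
- Otherwise, choose any $\tilde x_{t+1}\in\mathcal R\cap(x_{t+1}+\mathcal V)$, which is possible by (B.1).

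*Step 3: burst safety.* Suppose $b_T=0$, and let $j=\min\{T,n_{\rm c}\}$. By (4), $b_{T-k}\le k$ and $\|w_{T-k}\|\le k\hat w$ for $1\le k\le j$. The first rule therefore applies in each of the last $j$ steps, so $e_T=A_K^je_{T-j}$. This vanishes, either because $j=n_{\rm c}$ or because $e_{T-j}=e_0=0$. Thus $x_T\in\mathcal R\subseteq\mathcal C$.

*Step 4: properness.* In both modes, $x_{t+1}-A_Kx_t-w_t$ lies in a fixed bounded set. By (4), $\|w_{t-k}\|\le\hat w(b_t+k)$. Since $\rho(A_K)<1$, the norm $\|x_t\|$ is bounded by a constant multiple of $1+b_t$. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 2

We use the following result of Lachance, Saff, and Varga [9], also stated in [5, Section 1]. Among complex polynomials of degree at most $\ell\ge1$ with value $1$ at $0$ and value $0$ at $1$, the least maximum modulus on the unit circle is $\sec^{\ell+1}\frac{\pi}{2(\ell+1)}$.

The next lemma is a weighted discrete version of a construction of Halász, in the form used by Kós and Denisov for exponential sums (see [5]). It spreads a single burst over time.

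**Lemma 2.** *Let $A\in\mathbb R^{n\times n}$ satisfy $\rho(A)\le1$, let $\tau>0$, and let $N=\lceil\tau\rceil$. There are real numbers $\psi_0,\dots,\psi_{N-1}$ with*

$$\sum_{k<N}\psi_kA^{N-1-k}=A^{N-1},\qquad\sum_{k<N}\frac{\psi_k^2}{\tau-k}\le\frac{\pi^2n^2}{\tau^2}.$$

*Proof.* If $\tau<2n$, take $\psi=(1,0,\dots,0)$. Otherwise let $\ell=\lfloor\tau/(2n)\rfloor\ge1$. By the cited result, there is a polynomial $p$ of degree at most $\ell$ with $|p|\le1$ on the closed unit disc, $p(1)=0$, and $p(0)=\cos^{\ell+1}\frac{\pi}{2(\ell+1)}$. Averaging $p(\zeta)$ with $\overline{p(\bar\zeta)}$ makes its coefficients real.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity, and put

$$F(\zeta)=\prod_{i=1}^np(\lambda_i\zeta)=\sum_kF_k\zeta^k .$$

Then $F$ has real coefficients and $|F|\le1$ on the unit disc. Its degree is at most $n\ell\le\tau/2$, and in particular $n\ell\le N-1$. Let $\psi_k$ be the coefficients of $1-F$.

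The polynomial $\zeta^\ell p(\lambda_i/\zeta)$ vanishes at $\zeta=\lambda_i$, also when $\lambda_i=0$. Hence the characteristic polynomial of $A$ divides $\zeta^{N-1}F(1/\zeta)$. The first claim follows from the Cayley–Hamilton theorem.

Parseval's identity gives $\sum_kF_k^2\le1$. Using $\cos s\ge1-s^2/2$, Bernoulli's inequality, and $\ell+1>\tau/(2n)$, we obtain

$$\sum_k\psi_k^2=1-2F_0+\sum_kF_k^2\le2(1-F_0)\le\frac{\pi^2n}{4(\ell+1)}\le\frac{\pi^2n^2}{2\tau}.$$

The second claim follows, since $\tau-k\ge\tau/2$ whenever $\psi_k\neq0$. ∎

Overlapping bursts require rescheduling. For this we use a minimum-energy problem with a linearly decaying weight and a variable horizon, in the spirit of Korobov's controllability functions [8].

For $\tau>0$ and $N=\lceil\tau\rceil$, call $(a_0,\dots,a_{N-1})\in(\mathbb R^n)^N$ a *$\tau$-schedule* of $y\in\mathbb R^n$ if

$$\sum_{k<N}A^{N-1-k}a_k=A^{N-1}y.$$

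Let $|y|_\tau^2$ be the minimum of $\sum_{k<N}\|a_k\|^2/(\tau-k)$ over all $\tau$-schedules of $y$. Let $a(y,\tau)$ be the first entry of the unique minimizer. Schedules can be added and scaled, so $|\cdot|_\tau$ is a seminorm.

**Lemma 3.** *If $\rho(A)\le1$, the following statements hold.*

(a) *$|y|_\tau\le\pi n\|y\|/\tau$.*

(b) *$|y|_\tau\le\sqrt{\sigma/\tau}\,|y|_\sigma$ for $0<\sigma\le\tau$.*

(c) *$\|a(y,\tau)\|\le\pi n|y|_\tau$.*

(d) *If $\tau\le1$, then $a(y,\tau)=y$. If $\tau>1$, then $|A(y-a(y,\tau))|_{\tau-1}\le|y|_\tau$.*

*Proof.* (a) Use the schedule $a_k=\psi_ky$ from Lemma 2.

(b) A $\sigma$-schedule padded with zeros is a $\tau$-schedule, and $(\sigma-k)/(\tau-k)\le\sigma/\tau$ for $0\le k<\sigma$.

(c) Let $(a_k)$ be the minimizer. The sequence $(a_0,0,\dots,0)-(\psi_ka_0)_k$ is a schedule of $0$. It is therefore orthogonal to $(a_k)$ in the weighted inner product. By the Cauchy–Schwarz inequality,

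$$\frac{\|a_0\|^2}{\tau}=\sum_k\frac{\psi_k\,a_0^\top a_k}{\tau-k}\le\|a_0\|\,\frac{\pi n}{\tau}\,|y|_\tau .$$

(d) For $\tau\le1$, the only schedule is $a_0=y$. For $\tau>1$, the tail $(a_1,\dots,a_{N-1})$ is a $(\tau-1)$-schedule of $A(y-a_0)$, and each of its entries keeps its weight. ∎

**Proof of Theorem 3 (existence).** Choose $\hat w>\bar w$ and a robust safe set $\mathcal R$, with feedback $\kappa$, at level $2\pi^2n^2\hat w$. We construct a proper burst-safe controller at level $\hat w$ and apply Theorem 1.

As in tube-based control [16], the state is split as $x_t=\tilde x_t+e_t$. Start from $\tilde x_0=x_0\in\mathcal R$ and $e_0=0$, and apply $u_t=\kappa(\tilde x_t)$. After $w_t$ has been observed, set

$$\tau_t=b_t+\|w_t\|/\hat w,\qquad y_t=Ae_t+w_t,\qquad\tilde w_t=a(y_t,\tau_t),$$

with $\tilde w_t=0$ if $\tau_t=0$. Then update

$$\tilde x_{t+1}=f(\tilde x_t,u_t)+\tilde w_t,\qquad e_{t+1}=y_t-\tilde w_t .$$

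This preserves $x_t=\tilde x_t+e_t$. We show by induction that

$$\tilde x_t\in\mathcal R,\qquad e_t=0\ \text{ if }b_t=0,\qquad|Ae_t|_{b_t}\le2\pi n\hat w\ \text{ if }b_t>0. \tag{C.1}$$

This holds at $t=0$. Assume it at time $t$. If $\tau_t=0$, then $e_t=w_t=0$ and the step is immediate. Otherwise put $s=b_t/\tau_t\in[0,1]$. By Lemma 3(a) and (b),

$$|y_t|_{\tau_t}\le\pi n\hat w\,(2\sqrt s+1-s)=\pi n\hat w\,\big(2-(1-\sqrt s)^2\big)\le2\pi n\hat w .$$

Lemma 3(c) gives $\|\tilde w_t\|\le2\pi^2n^2\hat w$, so $\tilde x_{t+1}\in\mathcal R$. Since $b_{t+1}=[\tau_t-1]_+$, Lemma 3(d) gives the other two parts of (C.1). In particular, $b_t=0$ implies $x_t=\tilde x_t\in\mathcal C$.

It remains to prove properness. Fix $r$ and an integer $N\ge\max\{r,n\}$. All bounds below are uniform over the trajectories and times with $b_t\le r$. By (4), the last $\min\{t,N\}$ disturbances are bounded, which settles the case $t<N$.

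For $t\ge N$, the same fact shows that $x_t-A^Nx_{t-N}$ is bounded. Continuing the trajectory with zero disturbances gives $x_{t+N}\in\mathcal C$, so $A^Nx_t$ is bounded because $\mathcal U$ is. Hence $A^{2N}x_{t-N}$ is bounded. Since $\ker A^{2N}=\ker A^N$, the vector $A^Nx_{t-N}$ is bounded, and so is $x_t$. ∎

**Proof of Proposition 2.** Take $K=0$ under the assumptions of Theorem 3, and take $K$ from Appendix B under those of Theorem 2. In both cases $\rho(A_K)\le1$.

Let $\mathcal R$ be a robust safe set, with feedback $\kappa$, at a level $\hat w>\bar w$. Choose $\tilde x_0\in\mathcal R$ and write $e_t=x_t-\tilde x_t$. Apply Lemma 2 to $A_K$ with an integer $\tau=T$, and put $\psi_t=0$ for $t\ge T$. Since $|\psi_t|\le\pi n/\sqrt T$, we can choose $T$ so that $\|\psi_tA_Ke_0\|\le\hat w-\bar w$ for all $t$. Use

$$u_t=\kappa(\tilde x_t)+Ke_t,\qquad\tilde x_{t+1}=f(\tilde x_t,\kappa(\tilde x_t))+w_t+\psi_tA_Ke_0 .$$

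Then $\tilde x_t\in\mathcal R$ for all $t$, and $e_{t+1}=A_Ke_t-\psi_tA_Ke_0$. The identity in Lemma 2 gives $e_t=0$ for $t\ge T$. ∎

## Appendix D. Proof of Proposition 3

Write $A=I+J$.

(i) Start from $x_0=0$, put $w_{-1}=0$, and apply $u_t=-w_{t-1}[1]+v_t$. The variable $z_t=x_t-w_{t-1}[1]\mathbf e_1$ obeys

$$z_{t+1}=Az_t+\mathbf e_1v_t+\omega_t,\qquad\omega_t=w_{t-1}[1]J\mathbf e_1+w_t-w_t[1]\mathbf e_1,$$

where $\omega_t[1]=0$ and $\|\omega_t\|\le2$.

This remaining disturbance is handled by low-gain feedback [10]. Choose $\eta\in\mathbb R^n$ such that $H=J-\mathbf e_1\eta^\top$ has eigenvalues $-1,\dots,-n$. For $0<\epsilon<1/n$, let $D=\operatorname{diag}(\epsilon,\dots,\epsilon^n)$ and $v_t=-\eta^\top Dz_t$. Then

$$Dz_{t+1}=(I+\epsilon H)Dz_t+D\omega_t,\qquad\|D\omega_t\|\le2\epsilon^2 .$$

As $H$ is diagonalizable, $\|(I+\epsilon H)^k\|\le C(1-\epsilon)^k$ with $C$ independent of $\epsilon$. Hence $\|Dz_t\|\le2C\epsilon$, and $|u_t|\le\bar w+2C\epsilon\|\eta\|\le1$ for small $\epsilon$. The states reachable under this controller with $\|w_t\|\le\bar w$ form a bounded set. It is a robust safe set for any $\mathcal C$ that contains it.

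(ii) Choose $p$ of degree less than $n$ with $p(1)=1$ and $\int_0^1|p|<\bar w$. For an integer $N\ge1$, put $p_N(k)=p(k/N)$ and $c[i]=(\Delta^{i-1}p_N)(0)$, where $\Delta$ is the forward difference operator. Since $\Delta^np_N=0$, Newton's formula gives

$$c^\top A^k\mathbf e_i=(\Delta^{i-1}p_N)(k).$$

For $0\le k\le N$, these numbers are at most $2^n\max_{[0,n]}|p|$ in modulus.

Suppose that a robust DT-CBF at level $\bar w$ exists on $\mathcal X\supseteq\mathcal C+(N+1)\bar w\mathbb B$. Corollary 1, with $T=N+1$ and $\xi_0=y+N\bar w\mathbf e_1$, provides inputs $|u_k|\le1$ such that $\xi_N\in\mathcal C$. Moreover,

$$c^\top\xi_N=c^\top A^Ny+N\bar w+\sum_{k<N}p(k/N)\,u_{N-1-k}.$$

The terms $c^\top\xi_N$ and $c^\top A^Ny$ are bounded by a constant that depends only on $n$, $p$, and $\mathcal C$. Therefore

$$\bar w\le\frac1N\sum_{k<N}|p(k/N)|+O(1/N).$$

The right side tends to $\int_0^1|p|<\bar w$. So the inequality fails for some $N$ that does not depend on $B$ or $\mathcal X$.

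(iii) Let $Q_j$ be the Legendre polynomials on $[0,1]$, normalized by $Q_j(1)=1$, so that $\int_0^1Q_j^2=1/(2j+1)$. With $\ell=\lceil n/2\rceil$, the polynomial

$$p=\Big(\ell^{-2}\sum_{j<\ell}(2j+1)Q_j\Big)^2$$

has degree $2\ell-2<n$, satisfies $p(1)=1$, and has integral $\ell^{-2}$. For $n=2$, the polynomial $p(s)=1-\sqrt2\,(1-s)$ satisfies $\int_0^1|p|=\sqrt2-1$. ∎
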